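# A short proof of limiting ε-almost C-stationarity in optimal control of the obstacle problem with point-tracking

Claude

*Autonomous unpublished manuscript*

A short proof is given for the stationarity theorem of Brett, Elliott, Hintermüller and Löbhard, which concerns optimal control of an obstacle problem on a planar Lipschitz domain with point-tracking of the state. When the product of the penalty and smoothing parameters stays bounded, stationary points of the penalized problems are shown to accumulate at a limiting ε-almost C-stationary point. All primal and dual complementarity conditions are read off from one integral inequality, and no convergence theory for penalized variational inequalities is used. One clause of the published statement, weak convergence of the adjoint states in $H_0^1(\Omega)$, is disproved by an example. It is replaced by strong convergence in $W_0^{1,q'}(\Omega)$, $q'<2$, and weak $H^1$-convergence away from the tracking points.

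*Mathematics Subject Classification:* Primary 49K20, 49J40, 90C33.

*Keywords:* Optimal control of variational inequalities, point-tracking, penalization, C-stationarity.

## 1. Introduction

This paper is concerned with the optimal control of an elliptic obstacle problem whose objective involves the values of the state at finitely many points. Brett, Elliott, Hintermüller and Löbhard [4] approximate this problem by penalizing the obstacle and averaging the point values. Their main theorem [4, Thm. 3.5] states that a sequence of stationary points of the approximations with bounded controls accumulates at a limiting ε-almost C-stationary point. Their error representation and their adaptive method are built on this stationarity system.

The derivation of such systems by penalization goes back to Barbu, see [3], and the ε-almost concept is due to Hintermüller and Kopacka [8, 9]. For objectives which keep the adjoint states bounded in $H_0^1(\Omega)$, sharper results are available in [2, 12], and in [1] for random data. Point-tracking destroys this bound. Measures in the adjoint equation are also treated in [11], where they stem from a state constraint and are supported away from the contact set. No such separation is assumed here.

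Most of the work in [4] goes into four complementarity conditions, each of which has its own proof. The one between state and slack variable is imported from the convergence theory in [9]. The other three are obtained from a decomposition of the state into positive and negative parts, a level set argument, and a partition of the active set into three regions.

In the present paper these four arguments are replaced by a single estimate. Let $y_k,\xi_k,p_k,\lambda_k$ be the penalized state, slack variable, adjoint state and multiplier, let $\epsilon_k$ be the smoothing parameter, and let $y\geqslant0$ be the uniform limit of the states. Convexity of the penalty function gives

$$\int_\Omega \big(y\,\xi_k+\xi_k|p_k|+y|\lambda_k|\big)\,dx\leqslant\big(\epsilon_k+\|y-y_k\|_\infty\big)\int_\Omega\big(\xi_k+|\lambda_k|\big)\,dx. \tag{1.1}$$

The right hand side tends to zero and the three terms on the left are non-negative, so all four conditions follow together. In particular, we need not know beforehand that $y$ solves the obstacle problem. Apart from textbook facts, the only result we quote is the linear $W^{1,q}$-theorem of Meyers and Gröger, which fixes the exponent $q$ in the statement.

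Several ingredients are known. The tangent inequality behind (1.1) is Lemma 3.2 of Alphonse and Wachsmuth [2]. They apply it on the middle set of a three-set partition and combine it with a weighted $L^2$-estimate, see [2, Prop. 3.3]. The $L^1$-bound for $\lambda_k$ and the idea of comparing $\xi_kp_k$ with $\lambda_ky_k$ come from [3] and are used in [4]. Testing the state equation with the penalty term is classical, cf. [5], and the compactness in Lemma 2.1 is standard, cf. [11, Thm. 2.3]. The simplification comes from using the tangent inequality on all of $\Omega$ and keeping the terms containing $y$, which have a favorable sign.

One clause of [4, Thm. 3.5] is false as printed, namely the weak convergence of $(p_k)$ in $H_0^1(\Omega)$ claimed in [4, (3.7d)]. In Example 4.1 all hypotheses hold and the limit is $\frac1{2\pi}\log|x|$. We prove strong convergence in $W_0^{1,q'}(\Omega)$, which is more than the stationarity concept requires. We also recover the printed clause whenever it can hold, that is, whenever $(p_k)$ has a subsequence bounded in $H_0^1(\Omega)$. Every other assertion of the theorem is proved as stated or in a stronger form, with no additional hypothesis.

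Section 2 introduces the problem and its penalization, and Section 3 contains the proof. Section 4, which the proof does not use, gives the counterexample and the convergence away from the tracking points. It also shows that the controls are always bounded.

*Notation.* We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and $\langle\cdot,\cdot\rangle$ for dual pairings. For $1<s<\infty$ we set $s'=s/(s-1)$ and $W^{-1,s}(\Omega)=W_0^{1,s'}(\Omega)^*$. The space of bounded Borel measures is $\mathfrak M_b(\bar\Omega)=C^0(\bar\Omega)^*$. Furthermore, $t_+=\max(0,t)$ and $B_r(w)=\{x\in\Omega\mid|x-w|<r\}$, while $\chi_M$ and $|M|$ are the characteristic function and the Lebesgue measure of a set $M$. Constants $C$ do not depend on $k$, and subsequences are not relabeled.

## 2. The control problem and its penalization

### 2.1 *The problem with point-tracking*

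The setting is that of [4]. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. Let $a_{ij}\in L^\infty(\Omega)$, not necessarily symmetric, satisfy $\sum_{i,j}a_{ij}(x)z_iz_j\geqslant\alpha|z|^2$ for some $\alpha>0$, all $z\in\mathbb R^2$ and almost all $x$. The operators $A$ and $A^*$ are given by

$$\langle Av,\psi\rangle=\langle A^*\psi,v\rangle=\sum_{i,j=1}^2\int_\Omega a_{ij}\,\partial_jv\,\partial_i\psi\,dx .$$

By [7, 10], there is $Q>2$ such that $A:W_0^{1,q}(\Omega)\to W^{-1,q}(\Omega)$ is an isomorphism for all $q\in(2,Q)$. As in [4], we fix any such $q$. By duality, $A^*:W_0^{1,q'}(\Omega)\to W^{-1,q'}(\Omega)$ is an isomorphism as well. Since $W_0^{1,q}(\Omega)\subset H_0^1(\Omega)\subset W_0^{1,q'}(\Omega)$, both inverses agree on $L^2(\Omega)$ with the Lax–Milgram solution operators.

Let $f\in L^2(\Omega)$ and $K=\{z\in H_0^1(\Omega)\mid z\geqslant0\text{ a.e.}\}$. The state belonging to a control $u\in L^2(\Omega)$ is the unique solution of

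$$y\in K,\qquad\langle Ay-u-f,z-y\rangle\geqslant0\quad\forall z\in K. \tag{2.1}$$

Given a finite set $I\subset\Omega$, targets $d_w\in\mathbb R$ for $w\in I$, and $\nu>0$, the control problem is

$$\text{Minimize}\quad\frac12\sum_{w\in I}\big(y(w)-d_w\big)^2+\frac\nu2\|u\|_2^2\quad\text{over }(y,u)\in W_0^{1,q}(\Omega)\times U_{ad}\quad\text{s.t. (2.1)}. \tag{2.2}$$

Here either $U_{ad}=\{u\in L^2(\Omega)\mid a\leqslant u\leqslant b\text{ a.e.}\}$ with $a,b\in L^2(\Omega)$ and $a<b$ a.e., or $U_{ad}=L^2(\Omega)$. The $L^2$-projection onto $U_{ad}$ is denoted by $\Pi$. It is given by $\Pi(v)=v+(a-v)_+-(v-b)_+$ in the first case and is the identity in the second.

LEMMA 2.1

(i) If $h_k\rightharpoonup h$ in $L^2(\Omega)$, then $A^{-1}h_k\to A^{-1}h$ in $W_0^{1,q}(\Omega)$ and uniformly.

(ii) If $\mu_k\rightharpoonup^*\mu$ in $\mathfrak M_b(\bar\Omega)$, then $(A^*)^{-1}\mu_k\to(A^*)^{-1}\mu$ in $W_0^{1,q'}(\Omega)$ and in $L^2(\Omega)$.

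*Proof.* In two dimensions, the embeddings $W_0^{1,q'}(\Omega)\subset L^2(\Omega)$ and $W_0^{1,q}(\Omega)\subset C^0(\bar\Omega)$ are compact. A weakly* convergent sequence of functionals is bounded, and hence converges uniformly on compact sets. Thus $h_k\to h$ in $W^{-1,q}(\Omega)$ and $\mu_k\to\mu$ in $W^{-1,q'}(\Omega)$. Now apply the two inverses. □

### 2.2 *The penalized problems and their stationary points*

ASSUMPTION 2.2 The parameters $\gamma_k,\epsilon_k,r_k>0$ satisfy $\gamma_k\to\infty$, $r_k\to0$ and $\sup_k\gamma_k\epsilon_k<\infty$.

This implies $\epsilon_k\to0$, and it includes the case $\gamma_k\epsilon_k\to0$ considered in [4]. The penalty function, written there as $\gamma_k\max_{\epsilon_k}(0,-t)$, is

$$\beta_k(t)=\begin{cases}-\gamma_kt&\text{if }t\leqslant-\epsilon_k,\\[2pt] \dfrac{\gamma_k}{4\epsilon_k}(\epsilon_k-t)^2&\text{if }|t|<\epsilon_k,\\[4pt] 0&\text{if }t\geqslant\epsilon_k.\end{cases}$$

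It is convex, non-increasing, Lipschitz continuous and of class $C^1$. Since its graph lies above its tangents,

$$\gamma_k(-t)_+\leqslant\beta_k(t)\leqslant(\epsilon_k-t)\,|\beta_k'(t)|\qquad\forall t\in\mathbb R. \tag{2.3}$$

Indeed, the tangents at $\pm\epsilon_k$ give the first inequality, and the second one is $\beta_k(t)+\beta_k'(t)(\epsilon_k-t)\leqslant\beta_k(\epsilon_k)=0$.

The $k$-th penalized problem arises from (2.2) when (2.1) is replaced by $Ay=u+f+\beta_k(y)$, and $(y(w)-d_w)^2$ by the mean of $(y-d_w)^2$ over $B_{r_k}(w)$. As in [4, (2.17c), (3.2)], a triple $(y_k,u_k,p_k)\in H_0^1(\Omega)\times U_{ad}\times H_0^1(\Omega)$ is called *stationary* for this problem if

$$Ay_k=u_k+f+\xi_k, \tag{2.4a}$$

$$A^*p_k=\lambda_k-g_k, \tag{2.4b}$$

$$u_k=\Pi(p_k/\nu), \tag{2.4c}$$

where $\xi_k,\lambda_k,g_k\in L^2(\Omega)$ are defined by

$$\xi_k=\beta_k(y_k),\qquad\lambda_k=\beta_k'(y_k)\,p_k,\qquad g_k=\sum_{w\in I}\frac{\chi_{B_{r_k}(w)}}{|B_{r_k}(w)|}\,(y_k-d_w).$$

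Note that $\xi_k\geqslant0$ and $\lambda_kp_k\leqslant0$ almost everywhere.

## 3. Passage to the limit in the stationarity conditions

### 3.1 *Bounds for the multipliers of the penalized problems*

LEMMA 3.1 With $\kappa_k=\beta_k(0)=\gamma_k\epsilon_k/4$, every solution of (2.4) satisfies

$$\|\xi_k-\kappa_k\|_2\leqslant\|u_k+f+\kappa_k\|_2\qquad\text{and}\qquad\|\lambda_k\|_1\leqslant\|g_k\|_1 .$$

*Proof.* Let $\theta\in C^1(\mathbb R)$ be non-decreasing and Lipschitz continuous with $\theta(0)=0$, and let $v\in H_0^1(\Omega)$. By the chain rule [6, Sect. 7.4], we have $\theta(v)\in H_0^1(\Omega)$ and

$$\langle Av,\theta(v)\rangle=\langle A^*v,\theta(v)\rangle\geqslant\alpha\int_\Omega\theta'(v)|\nabla v|^2\,dx\geqslant0 .$$

First take $v=y_k$ and $\theta=\kappa_k-\beta_k$. With $z=\kappa_k-\xi_k$, equation (2.4a) gives $0\leqslant(u_k+f+\kappa_k-z,z)$, and the first bound follows from the Cauchy–Schwarz inequality.

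Next take $v=p_k$ and $\theta(t)=\tanh(nt)$, $n\in\mathbb N$. Since $\lambda_kp_k\leqslant0$, equation (2.4b) gives $\int_\Omega|\lambda_k|\tanh(n|p_k|)\,dx\leqslant\|g_k\|_1$. As $\lambda_k$ vanishes wherever $p_k$ does, the second bound follows by monotone convergence for $n\to\infty$. □

### 3.2 *The limiting stationarity system*

We recall the concept from [4, Def. 3.4].

DEFINITION 3.2 A triple $(y,u,\xi)\in W_0^{1,q}(\Omega)\times U_{ad}\times W^{-1,q}(\Omega)$ which satisfies (2.1) and $\xi=Ay-u-f$ is *limiting ε-almost C-stationary* for (2.2), with multipliers $p\in W_0^{1,q'}(\Omega)$ and $\lambda\in\mathfrak M_b(\bar\Omega)$, if the following holds. There are sequences $(p_k)\subset H_0^1(\Omega)$ and $(\lambda_k)\subset H^{-1}(\Omega)$ with $p_k\rightharpoonup p$ in $W_0^{1,q'}(\Omega)$ and $\lambda_k\rightharpoonup^*\lambda$ in $\mathfrak M_b(\bar\Omega)$, and

$$u=\Pi(p/\nu), \tag{3.1a}$$

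$$A^*p=\lambda-\sum_{w\in I}\big(y(w)-d_w\big)\delta_w\quad\text{in }W^{-1,q'}(\Omega), \tag{3.1b}$$

$$\langle\lambda,y\rangle=0, \tag{3.1c}$$

$$\begin{aligned}&\forall\tau>0\ \ \exists E_\tau\subset\{y>0\}\text{ with }|\{y>0\}\setminus E_\tau|<\tau\text{ such that}\\&\qquad\langle\lambda,\varphi\rangle=0\text{ for all }\varphi\in C^0(\bar\Omega)\text{ vanishing on }\Omega\setminus E_\tau,\end{aligned} \tag{3.1d}$$

$$\limsup_{k\to\infty}\,\langle\lambda_k,p_k\rangle\leqslant0, \tag{3.1e}$$

$$\langle\xi,p\rangle=0. \tag{3.1f}$$

THEOREM 3.3 In the setting of Section 2.1, let Assumption 2.2 hold, let $(y_k,u_k,p_k)$ solve (2.4) for each $k\in\mathbb N$, and let $(u_k)$ be bounded in $L^2(\Omega)$. Then, along a subsequence,

$$y_k\to y\ \text{ in }W_0^{1,q}(\Omega),\qquad u_k\to u\ \text{ in }L^2(\Omega),\qquad\xi_k\rightharpoonup\xi\ \text{ in }L^2(\Omega),$$

$$p_k\to p\ \text{ in }W_0^{1,q'}(\Omega),\qquad\lambda_k\rightharpoonup^*\lambda\ \text{ in }\mathfrak M_b(\bar\Omega),$$

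and $(y,u,\xi)$ is limiting ε-almost C-stationary for (2.2) with multipliers $p,\lambda$. Moreover,

$$\xi p=0\ \text{ a.e. in }\Omega\qquad\text{and}\qquad|\lambda|(\{y>0\})=0. \tag{3.2}$$

*Proof. Convergence of $y_k$ and $\xi_k$.* By Lemma 3.1, $(\xi_k)$ is bounded in $L^2(\Omega)$. We pass to a subsequence with $u_k\rightharpoonup u$ and $\xi_k\rightharpoonup\xi\geqslant0$ in $L^2(\Omega)$. Lemma 2.1 (i) shows that $y_k\to y:=A^{-1}(u+f+\xi)$ in $W_0^{1,q}(\Omega)$ and uniformly. By (2.3) we have $\|(-y_k)_+\|_2\leqslant\|\xi_k\|_2/\gamma_k\to0$, so $y\geqslant0$.

*Convergence of $\lambda_k,p_k,u_k$ and conditions* (3.1a), (3.1b), (3.1e). For $\varphi\in C^0(\bar\Omega)$, the functions $(y_k-d_w)\varphi$ converge uniformly to the continuous function $(y-d_w)\varphi$. Their means over $B_{r_k}(w)$ therefore tend to $(y(w)-d_w)\varphi(w)$, that is,

$$g_k\rightharpoonup^*\sum_{w\in I}\big(y(w)-d_w\big)\delta_w\quad\text{in }\mathfrak M_b(\bar\Omega).$$

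Lemma 3.1 gives $\|\lambda_k\|_1\leqslant\sum_{w\in I}\|y_k-d_w\|_\infty\leqslant C$, so $\lambda_k\rightharpoonup^*\lambda$ along a further subsequence. By Lemma 2.1 (ii), $p_k$ converges in $W_0^{1,q'}(\Omega)$ and in $L^2(\Omega)$ to the solution $p$ of (3.1b). Hence $u_k=\Pi(p_k/\nu)\to\Pi(p/\nu)$ in $L^2(\Omega)$, which proves (3.1a) and $u\in U_{ad}$. Condition (3.1e) holds because $\lambda_kp_k\leqslant0$.

*Complementarity.* We evaluate the second inequality in (2.3) at $t=y_k$ and multiply it by $|p_k|$. Since $\xi_k$ vanishes where $y_k\geqslant\epsilon_k$, we may add $(\epsilon_k-y_k)\xi_k\geqslant0$ on the right. With $\eta_k=\epsilon_k+\|y-y_k\|_\infty$, this yields

$$\xi_k|p_k|\leqslant(\epsilon_k-y_k)\big(\xi_k+|\lambda_k|\big)\leqslant(\eta_k-y)\big(\xi_k+|\lambda_k|\big)\quad\text{a.e. in }\Omega .$$

Integration gives

$$(\xi_k,y)+(\xi_k,|p_k|)+(|\lambda_k|,y)\leqslant\eta_k\big(\|\xi_k\|_1+\|\lambda_k\|_1\big)\to0. \tag{3.3}$$

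The three terms on the left are non-negative, so each tends to zero.

The first term gives $(\xi,y)=0$. Thus $\langle Ay-u-f,z-y\rangle=(\xi,z)\geqslant0$ for all $z\in K$, and $y$ solves (2.1).

The second term gives $(\xi,|p|)=0$, because $\xi_k\rightharpoonup\xi$ and $|p_k|\to|p|$ in $L^2(\Omega)$. Thus $\xi p=0$ a.e., and (3.1f) follows.

The third term gives $\langle\lambda,\varphi\rangle=\lim_k(\lambda_k,\varphi)=0$ for every $\varphi\in C^0(\bar\Omega)$ with $|\varphi|\leqslant Cy$ in $\Omega$. The choice $\varphi=y\psi$ with $\psi\in C^0(\bar\Omega)$ shows that the measure $y\lambda$ vanishes, which proves (3.1c) and completes (3.2). For (3.1d), take $E_\tau=\{y>\delta\}$ with $\delta>0$ so small that $|\{0<y\leqslant\delta\}|<\tau$. Every $\varphi\in C^0(\bar\Omega)$ vanishing on $\Omega\setminus E_\tau$ then satisfies $|\varphi|\leqslant\delta^{-1}\|\varphi\|_\infty\,y$ in $\Omega$. □

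REMARK 3.4 Suppose that $(p_k)$ has a subsequence bounded in $H_0^1(\Omega)$. If Theorem 3.3 is applied to that subsequence, then $p\in H_0^1(\Omega)$ and $p_k\rightharpoonup p$ in $H_0^1(\Omega)$, since $p_k\to p$ in $L^2(\Omega)$. This is [4, (3.7d)]. Without such a subsequence that clause fails, because weakly convergent sequences are bounded.

## 4. Regularity of the adjoint state and boundedness of the controls

### 4.1 *The adjoint state near and away from the tracking points*

EXAMPLE 4.1 Let $\Omega$ be the unit disc, $A=-\Delta$, $I=\{0\}$, $d_0=0$, $f\equiv4$, $a\equiv0$ and $b\equiv1$. Take any $\nu>0$ and any parameters satisfying Assumption 2.2, for instance with $\gamma_k\epsilon_k\to0$.

Set $u_k=0$. Equation (2.4a) has a solution $y_k$, because $v\mapsto-\Delta v-\beta_k(v)$ is Lipschitz continuous and strongly monotone from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$. Equation (2.4b) has a solution $p_k$ by the Lax–Milgram theorem, because $-\beta_k'(y_k)$ is bounded and non-negative. The weak maximum principle gives $y_k\geqslant0$, hence $g_k\geqslant0$, and then $p_k\leqslant0$. Thus $\Pi(p_k/\nu)=0=u_k$, and the triples are stationary with bounded controls.

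Apply Theorem 3.3 to an arbitrary subsequence. Since $u=0$, the limiting state is $y=1-|x|^2$, which is positive in $\Omega$. By (3.2), $\lambda$ is carried by $\partial\Omega$, so (3.1b) reads $-\Delta p=-\delta_0$. Its unique solution in $W_0^{1,q'}(\Omega)$ is

$$p(x)=\frac1{2\pi}\log|x|,$$

and $\nabla p$ is not square integrable. By Remark 3.4, no subsequence of $(p_k)$ is bounded in $H_0^1(\Omega)$. This disproves [4, (3.7d)].

The discrepancy originates in the first estimate in the proof of [4, Thm. 3.5]. There the mean of $|p_k|$ over $B_{r_k}(w)$ is bounded by a multiple of $\|p_k\|_2$, but the factor $|B_{r_k}(w)|^{-1/2}$ in this bound is not uniform in $k$. A standard cut-off argument shows that the loss of regularity is confined to the tracking points.

PROPOSITION 4.2 Let $\zeta\in C^1(\bar\Omega)$ vanish in a neighborhood of $I$. Along the subsequence of Theorem 3.3, $\zeta p_k\rightharpoonup\zeta p$ in $H_0^1(\Omega)$.

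*Proof.* For large $k$ we have $\zeta g_k=0$, and so $\langle A^*p_k,\zeta^2p_k\rangle=(\lambda_k,\zeta^2p_k)\leqslant0$. The product rule and ellipticity give

$$\alpha\|\zeta\nabla p_k\|_2^2\leqslant C\|\zeta\nabla p_k\|_2\,\|p_k\nabla\zeta\|_2 .$$

Since $p_k\to p$ in $L^2(\Omega)$, the sequence $(\zeta p_k)$ is bounded in $H_0^1(\Omega)$ and converges to $\zeta p$ in $L^2(\Omega)$. □

### 4.2 *A bound for stationary controls*

The boundedness of $(u_k)$ was assumed in Theorem 3.3 in order to match [4]. It can be omitted.

PROPOSITION 4.3 In the setting of Section 2.1 and under Assumption 2.2, the controls of any sequence of solutions of (2.4) are bounded in $L^2(\Omega)$.

*Proof.* Define $T_k\geqslant0$ by

$$T_k^2=\sum_{w\in I}\frac1{|B_{r_k}(w)|}\int_{B_{r_k}(w)}(y_k-d_w)^2\,dx .$$

The Cauchy–Schwarz inequality gives $\|g_k\|_1\leqslant CT_k$ and $(g_k,y_k)\geqslant T_k^2-CT_k$. The operator $(A^*)^{-1}$ is bounded from $L^1(\Omega)$ to $L^2(\Omega)$ by Lemma 2.1 (ii), so Lemma 3.1 implies $\|p_k\|_2\leqslant C\|\lambda_k-g_k\|_1\leqslant CT_k$.

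The function $e_k=\beta_k(y_k)-y_k\beta_k'(y_k)=\frac{\gamma_k}{4\epsilon_k}(\epsilon_k^2-y_k^2)_+$ takes values in $[0,\kappa_k]$. Testing (2.4a) with $p_k$ and (2.4b) with $y_k$ and subtracting, we find

$$(u_k,p_k)+(g_k,y_k)=-(f+e_k,p_k)\leqslant CT_k .$$

For a fixed $\bar u\in U_{ad}$, condition (2.4c) implies $(\nu u_k-p_k,\bar u-u_k)\geqslant0$, and hence

$$(u_k,p_k)\geqslant\nu(u_k,u_k-\bar u)+(p_k,\bar u)\geqslant\frac\nu2\|u_k\|_2^2-\frac\nu2\|\bar u\|_2^2-CT_k .$$

Together these estimates give $\frac\nu2\|u_k\|_2^2+T_k^2\leqslant C(1+T_k)$. Therefore $T_k$ and $\|u_k\|_2$ are bounded. □
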